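\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{dfn}{Definition}[section]
\newtheorem{rmk}{Remark}[section]
\newcommand{\di}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\step}[1]{\smallskip\noindent\emph{#1}}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\bf\Large Nonlinear dimension reduction in empirical Bayes\\[3pt] conditional density estimation: the price of curvature}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A response often depends on many covariates only through a few nonlinear summaries, such as a ratio, a product or a distance. Infinite mixtures of Gaussian kernels with predictor-dependent weights have been proposed as a way of discarding irrelevant coordinates automatically. We ask what they do when the irrelevant directions bend. Consider a $d_y$-dimensional response, a link of H\"older regularity $\beta$ and an unknown smooth index whose level sets have $\kappa$ non-zero principal curvatures. We show that Bayes and empirical Bayes posteriors contract at the rate $n^{-\beta/(2\beta+d^*)+o(1)}$, with $d^*=d_y+1+\kappa/2$, and, for an explicit link, no faster. Flat directions are thus removed entirely, even if they change from place to place, whereas each curved direction costs exactly half a dimension. For $r$ generic indices of $d_x$ covariates, $d^*=d_y+(d_x+r)/2$. The prior has a single bandwidth and no parameter describing the reduction.
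\end{abstract}

\section{Introduction}

When a conditional density is estimated nonparametrically, every additional covariate slows convergence, unless the procedure can find out that the covariate carries no information. Irrelevance, however, is seldom aligned with the coordinate axes. A clinical outcome may depend on weight and height through the body mass index, and the output of a firm on its inputs through a Cobb--Douglas aggregate. In such cases
\begin{equation}\label{eq:index}
f_0(y|x)=g(y|u(x)),\qquad x\in[0,1]^{d_x},\quad y\in\R^{d_y},
\end{equation}
for a smooth \emph{index} $u$ with values in $\R^r$ and a possibly rough \emph{link} $g$, both unknown. Locally, $d_x-r$ covariates are irrelevant after a change of coordinates. Does automatic dimension reduction survive that change of coordinates?

We study this question for the Dirichlet mixture with normalized Gaussian weights of \citet{S15}, who gives empirical Bayes rates governed by the number of relevant coordinates. That prior is an infinite version of the one of \citet{NP17}, who remove irrelevant coordinates by means of coordinate-specific scales. If $u$ involves all the covariates, these results give the rate for dimension $d_x+d_y$. Linear indices can be handled by priors that contain a projection as a parameter, see \citet{T11} and \citet{K26}. For nonlinear indices, procedures built around the composition have been studied by \citet{JLT09}, \citet{BB14}, \citet{FS23} and \citet{WM26}, while \citet{GRS22} show that Gaussian process regression is suboptimal for compositions. Our mixtures are also softmax-gated mixtures of experts. For these, \citet{B26} study posterior contraction at a finite mixture, and \citet{H26} give approximation and oracle bounds and discuss the geometry of the gates. We know of no result determining what such mixtures gain from a nonlinear index.

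The answer turns out to depend on the curvature of the level sets of $u$. For a single index, the covariates enter the contraction rate with dimension
\[
\frac12\,\mathrm{rank}\begin{pmatrix}D^2u&\nabla u\\ \nabla u'&0\end{pmatrix}=1+\frac\kappa2,
\]
where $\kappa$ is the number of non-zero principal curvatures, assumed constant. For $r$ generic indices the dimension is $(d_x+r)/2$, so the posterior discards exactly half of the irrelevant dimensions. We prove upper and lower bounds that match up to a factor $n^{o(1)}$, for every regularity $\beta>0$. They rest on matching bounds for the number of components that a softmax-gated Gaussian mixture needs to approximate \eqref{eq:index}.

Section \ref{sec:not} fixes the notation. The upper bound is proved in Section \ref{sec:up} and its sharpness in Section \ref{sec:low}. Section \ref{sec:fin} discusses the scope of the results. Two auxiliary lemmas are proved in the Appendix.

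\subsection{Notation}\label{sec:not}
Let $\X=[0,1]^{d_x}$, with center $x_c$, and let $d=d_x+d_y$. We write $\|\cdot\|$ for Euclidean and operator norms, $|S|$ for the Lebesgue measure of $S$, and a prime for transposition. The symbols $\lesssim$, $\gtrsim$, $\asymp$ hide constant factors. The $N(0,\sigma^2I)$ density, in any dimension, is $\phi_\sigma$. Let $\langle\beta\rangle$ be the largest integer strictly below $\beta$. The $C^\beta$-norm adds the suprema of the derivatives of orders $0,\ldots,\langle\beta\rangle$ and the $(\beta-\langle\beta\rangle)$-H\"older constants of those of order $\langle\beta\rangle$.

The covariates have law $Q$ on $\X$, with density $q$. For conditional densities, $\|f_1-f_2\|_1$ and $d_H(f_1,f_2)$ are the $L^1$ and Hellinger distances between $f_1q$ and $f_2q$, so that $d_H^2\le\|\cdot\|_1\le2d_H$. A \emph{gated mixture} with $K$ terms is a conditional density
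\[
f(y|x)=\frac{\sum_{j=1}^Ke^{a_j(x)}\phi_\sigma(y-\theta_j)}{\sum_{j=1}^Ke^{a_j(x)}},
\]
whose \emph{scores} $a_j$ are affine functions on $\R^{d_x}$.

\section{Main Results}

We observe a sample $Z^{(n)}$ of independent pairs $(X_i,Y_i)$, $i\le n$, from the law $P_0$ with density $f_0q$. The likelihood ratio is $\mathcal L_n(f)=\prod_{i}f(Y_i|X_i)/f_0(Y_i|X_i)$.

\subsection{Empirical Bayes posterior concentration under a nonlinear reduction}\label{sec:up}

\emph{Prior law specification.} As in \citet{S15}, let
\begin{equation}\label{eq:prior}
\begin{gathered}
f(y|x)=\sum_{j\ge1}p_{j,\sigma}(x)\phi_\sigma(y-\mu_j^y),\qquad
p_{j,\sigma}(x)=\frac{p_j\phi_\sigma(x-\mu_j^x)}{\sum_{i\ge1}p_i\phi_\sigma(x-\mu_i^x)},\\
\sum_{j\ge1}p_j\delta_{(\mu_j^x,\mu_j^y)}\sim\mathrm{DP}(c_0\,\nu\times G_{\lambda,\tau})
\quad\text{independently of}\quad\sigma\sim\mathrm{IG}(\alpha,b).
\end{gathered}
\end{equation}
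The atoms of the Dirichlet process are listed in stick-breaking order. The constants $c_0,\alpha>0$ are fixed, and $\Pi_\gamma$ denotes the prior with hyper-parameter $\gamma=(b,\lambda,\tau)$. Evaluating $\Pi_\gamma(\cdot|Z^{(n)})$ at an estimator $\hat\gamma_n$ gives the empirical Bayes posterior. A constant $\hat\gamma_n$ gives the ordinary posterior.

The following notion counts the directions along which an index is flat.

\begin{dfn}
Let $1\le r\le s\le d_x$. A $C^\infty$ map $u$ from a neighborhood of $\X$ to $\R^r$ is \emph{$s$-ruled} if, on some neighborhood of $\X$, there is a $C^1$ field $\sP(x)$ of orthogonal projections of rank $s$ such that, for all $v\in\ker\sP(x)$ and $w\in\R^{d_x}$,
\begin{equation}\label{eq:ruled}
Du(x)v=0,\qquad\partial_v\sP(x)=0,\qquad\|D^2u(x)[v,w]\|\lesssim\|v\|\,\|Du(x)w\|.
\end{equation}
\end{dfn}

Geometrically, the level sets are swept out by flats of dimension $d_x-s$, along which their tangent spaces do not turn. \emph{Every} smooth map is $d_x$-ruled, with $\sP=I$. A smooth function of $s$ independent linear forms is $s$-ruled. Lemma \ref{lem:null} gives a general criterion.

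\subsubsection*{Assumptions on $f_0q$}
\begin{enumerate}
\item[$(i)$] $q$ is bounded, and $Y$ is not independent of $X$ under $P_0$.
\item[$(ii)$] $f_0$ has the form \eqref{eq:index}, with $u$ an $s$-ruled map into $\R^r$.
\item[$(iii)$] $g$ is positive on $\R^{d_y+r}$. For some $A\ge1$, the $C^\beta$-norm of $\log g$ on the centered ball of radius $t$ is at most $At^A$ for all $t\ge1$, and $g(y|v)\le A\exp(-\|y\|^{1/A})$ for all $v\in u(\X)$.
\end{enumerate}

\subsubsection*{Assumptions on $\Pi_\gamma$ and $\hat\gamma_n$}
\begin{enumerate}
\item[$(iv)$] $\nu$ is a law on $\X$ with density bounded away from zero and infinity. The density of $G_{\lambda,\tau}$ is proportional to $\exp(-\|y-\lambda\|^p/\tau^p)$, for a fixed $p\ge1$.
\item[$(v)$] $P_0^n(\hat\gamma_n\in\Gamma)\to1$ for a compact box $\Gamma\subset(0,\infty)\times\R^{d_y}\times(0,\infty)$.
\end{enumerate}

Assumption $(v)$ allows for sample moments, and for maximum marginal likelihood over a compact set. Put
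\[
d_u=\frac{r+s}2,\qquad d^*=d_y+d_u .
\]

\begin{thm}\label{th:up}
Under $(i)$--$(v)$, for every $\delta>0$,
\[
P_0^n\,\Pi_{\hat\gamma_n}\big(d_H(f,f_0)>n^{-\beta/(2\beta+d^*)+\delta}\,\big|\,Z^{(n)}\big)\to0 .
\]
\end{thm}

Some comments may help in reading the proof. The index varies by $O(h)$ on a box with $r$ sides of length $h$, $s-r$ sides of length $\sqrt h$ and the others of length one. About $h^{-d_u}$ such boxes cover $\X$. This parabolic scaling is familiar from the approximation of convex bodies \citep{D74} and of curved edges \citep{CD04}. Two difficulties remain.
\begin{description}
\item[$(a)$] The boxes turn with $x$, whereas all kernels in \eqref{eq:prior} are spherical, share one bandwidth and are centered in $\X$. We build a hierarchical mixture, in the sense of \citet{JJ94}, and collapse it into a single gate with slopes $o(\sigma^{-2})$. Such slopes can be produced by centers in $\X$.
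\item[$(b)$] Because of the normalization, an atom with a tiny weight $p_j$ may dominate $f(\cdot|x)$ at some $x$, so the usual truncation of the Dirichlet process does not suffice. Lemma \ref{lem:post} bounds the number of atoms that matter under the posterior. It is there that $(i)$ is used.
\end{description}

\begin{proof}
Fix an integer $L\ge3$, on which constants may depend. For $h\to0$, set
\[
\ell=h^{1/L},\quad\sigma=h\ell^3,\quad R=|\log h|^{2A},\quad
\Theta=\{\theta\in\sigma\ell\,\mathbb Z^{d_y}:\|\theta\|\le R+1\}.
\]
We write $C_h$ for a factor bounded by a fixed power of $|\log h|$, which may change from line to line. Thus $C_h\ell^\eta\to0$ for every $\eta>0$, and $e^{-1/\ell}=o(e^{-C_h})$. All gated mixtures in this proof have bandwidth $\sigma$ and locations in $\Theta$. Their accuracy is measured by
\[
J_x(f)=\int_{\|y\|\le R}\frac{f_0(y|x)^2}{f(y|x)}\di y,
\]
which is convex and decreasing in $f$.

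\step{Step 1: local norms.} For $k=0,\ldots,L$, let
\[
\|v\|_{x,k}^2=\ell^{-2k}\|Du(x)v\|^2+\ell^{-k}\|\sP(x)v\|^2+\|v\|^2,
\]
so that $\|\cdot\|_{x,k}\le\|\cdot\|_{x,k+1}\le\ell^{-1}\|\cdot\|_{x,k}$. We claim that, for small $h$, if $x\in\X$ and $\|v\|_{x,k}\le\ell$, then
\begin{equation}\label{eq:slow}
\|\cdot\|_{x+v,k}\le2\|\cdot\|_{x,k},\qquad\|u(x+v)-u(x)\|\le2\ell^k\|v\|_{x,k}.
\end{equation}
For arbitrary $v,w$, write
\[
D^2u[v,w]=D^2u[v-\sP v,w]+D^2u[\sP v,w-\sP w]+D^2u[\sP v,\sP w].
\]
Since $Du\,\sP=Du$, condition \eqref{eq:ruled} gives
\[
\begin{split}
\|D^2u[v,w]\|&\lesssim\|v\|\|Du\,w\|+\|w\|\|Du\,v\|+\|\sP v\|\|\sP w\|\lesssim\ell^k\|v\|_{x,k}\|w\|_{x,k},\\
\|(\partial_v\sP)w\|&\lesssim\|\sP v\|\|w\|\le\ell^{k/2}\|v\|_{x,k}\|w\|_{x,k}.
\end{split}
\]
Hence $|\partial_v\log\|w\|_{x,k}|\lesssim\|v\|_{x,k}$ near $\X$, for $w\neq0$. Along $x+tv$, the derivative of $\log\|w\|_{x+tv,k}$ is therefore $O(\ell)$ for as long as $\|v\|_{x+tv,k}\le2\|v\|_{x,k}$. By continuity, $\|\cdot\|_{x+tv,k}\le2\|\cdot\|_{x,k}$ for all $t\in[0,1]$. Integrating $Du(x+tv)v$ completes the proof of \eqref{eq:slow}.

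Define the cells $S_{c,k}=\{x\in\X:\|x-c\|_{c,k}\le\ell^2\}$ and put $\Lambda_k=\ell^{-1}(108\ell^{-2})^{L-k}$. We prove the following by downward induction on $k$, uniformly in $c\in\X$.
\begin{description}
\item[$(\mathrm A_k)$] There is a gated mixture with $O(\ell^{-(L-k)d_u}(h\ell^5)^{-d_y})$ terms such that $J_x\le1+O(h^{2\beta})$ on $S_{c,k}$ and $|a_j(x)|\le\Lambda_k(1+\ell^{-2}\|x-c\|_{c,k})$ for all $j$ and $x\in\R^{d_x}$.
\end{description}

\step{Step 2: proof of $(\mathrm A_L)$.} We first discretize in $y$, correcting the bias in the manner of \citet{KRV10}. Let $\|y\|\le R+1$ and $v\in u(\X)$. By $(iii)$, $g(y|v)\ge e^{-C_h}$. Moreover, on the ball of radius $h$ around $(y,v)$, the function $g/g(y|v)$ equals $1+o(1)$ and has $C^\beta$-norm at most $C_h$.

Take a finitely supported signed measure $\chi$ on $\R^{d_y}$, of total mass one, such that the moments of $\chi*\phi_1$ of orders $1,\ldots,\langle\beta\rangle$ vanish. It exists because these conditions are a triangular system for finitely many moments of $\chi$. Set
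\[
w_\theta(v)=(\sigma\ell)^{d_y}\!\int g(\theta+\sigma\xi|v)\,\chi(\mathrm d\xi),\qquad
M(y|v)=\sum_{\theta\in\Theta}w_\theta(v)\phi_\sigma(y-\theta).
\]
Then $w_\theta(v)=(\sigma\ell)^{d_y}g(\theta|v)(1+o(1))$, so $w_\theta(v)>0$ and $|\log w_\theta(v)|\le C_h$.

For $\|y\|\le R$, replace $g(\cdot|v)$ in $M(y|v)$ by its Taylor polynomial of degree $\langle\beta\rangle$ at $y$, and extend the sum to the whole lattice. The terms with $\|\theta-y\|\le\sigma/\ell$ change by at most $C_h(\sigma/\ell)^\beta g(y|v)$ in total. The others sum to $O(e^{-1/\ell})$, both before and after the change. By Poisson summation, the new sum differs from the corresponding integral by $O(e^{-1/\ell})$, and that integral is $g(y|v)$ by the choice of $\chi$. Using also the tail bound in $(iii)$ for $\|\theta\|>R-1$, we obtain
\begin{equation}\label{eq:M}
\frac{M(y|v)}{g(y|v)}=1+O(h^\beta)\quad(\|y\|\le R),\qquad
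\int_{\|y\|>R}(M+g)(y|v)\di y=O(h^{2\beta}).
\end{equation}

We turn to the dependence on $x$. Put $v_0=u(c)$ and $x=c+\ell Tt$, where the matrix $T$ satisfies $\|Tt\|_{c,L}=\|t\|$. Then $\|T\|\le1$, and $\|t\|\le\ell$ on $S_{c,L}$. Fix an integer $m\ge L(\beta+1)$. On $\|t\|\le1$, the function $u(x)-v_0$ is $O(h)$ by \eqref{eq:slow}, and it is within $O(h^{\beta+1})$ of its Taylor polynomial $\bar u(t)$ of degree $m$. Hence $\bar u$ has coefficients $O(h)$. On $S_{c,L}$ we have $\|u(x)-v_0\|\le2h\ell^2$. Expanding $w_\theta$ at $v_0$ and substituting $\bar u$ gives
\[
w_\theta(u(x))=w_\theta(v_0)\{1+\pi_\theta(t)+O(h^\beta)\},\qquad x\in S_{c,L},
\]
where $\pi_\theta$ is a polynomial of bounded degree with coefficients $O(C_hh)$.

Let $\mathbf k$ range over $\{0,\ldots,m\}^{d_x}$ and put $E(t)=\sum_{\mathbf k}e^{\mathbf k't}$. The span of the $e^{\mathbf k't}$ contains the products $\prod_i(e^{t_i}-1)^{k_i}$, whose lowest-order terms are $t^{\mathbf k}$. It therefore realizes every Taylor polynomial of degree $m$. Consequently, there are numbers $\eta_{\theta,\mathbf k}=o(1)$ such that
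\[
E(t)\pi_\theta(t)=\sum_{\mathbf k}\eta_{\theta,\mathbf k}e^{\mathbf k't}+O(\|t\|^{m+1}),\qquad\|t\|\le1.
\]
Let $f$ have one term for each pair $(\theta,\mathbf k)$, with location $\theta$ and score
\[
a_{\theta,\mathbf k}(x)=\log\{w_\theta(v_0)(1+\eta_{\theta,\mathbf k})\}+\mathbf k't .
\]
The bounds in $(\mathrm A_L)$ on the number of terms and on the scores hold for small $h$. On $S_{c,L}$,
\[
\sum_{\mathbf k}e^{a_{\theta,\mathbf k}(x)}=E(t)\,w_\theta(u(x))(1+O(h^\beta)),
\]
and $E(t)$ cancels in the normalization. So \eqref{eq:M} holds with $v=u(x)$ and with $f(y|x)$ in place of $M(y|v)$. Therefore
\[
J_x(f)=\int_{\|y\|\le R}\Big\{\frac{(f_0-f)^2}f+2f_0-f\Big\}\di y\le1+O(h^{2\beta}).
\]

\step{Step 3: joining local mixtures.} Let $\|\cdot\|_*$ be an inner product norm and let $S\subseteq\{x:\|x-c\|_*\le\rho\}$, with $\rho\ge1$. Let $c_1,\ldots,c_N\in S$ be a $1$-net of $S$. Suppose that each $c_i$ carries a gated mixture $f_i$ with $|a_{ij}(x)|\le\Lambda(1+\|x-c_i\|_*)$ everywhere, and with $J_x(f_i)\le J$ whenever $x\in S$ and $\|x-c_i\|_*\le3$. Let $K$ be the total number of terms. Pool them into one mixture $f$, with scores
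\[
\tilde a_{ij}(x)=a_{ij}(x)-\Lambda\|x-c_i\|_*^2+\Lambda\|x-c\|_*^2 .
\]
These are affine, and we claim that
\begin{equation}\label{eq:join}
|\tilde a_{ij}(x)|\le3\Lambda\rho(\rho+\|x-c\|_*)\ \text{ on }\R^{d_x},\qquad
J_x(f)\le(1+Ke^{-2\Lambda})J\ \text{ on }S.
\end{equation}
The first bound follows from the triangle inequality. For the second, drop the last summand of $\tilde a_{ij}$, which is common to all scores. Some $c_i$ is within distance $1$ of $x$, and its scores are then at least $-3\Lambda$. If $t=\|x-c_i\|_*>3$, the scores of $c_i$ are at most $\Lambda(1+t-t^2)\le-5\Lambda$. So $f(\cdot|x)$ is a convex combination of the $f_i(\cdot|x)$, in which those with $\|x-c_i\|_*\le3$ have total weight at least $(1+Ke^{-2\Lambda})^{-1}$. Convexity and monotonicity of $J_x$ give \eqref{eq:join}.

\step{Step 4: the induction.} Assume $(\mathrm A_{k+1})$. Apply Step 3 with
\[
S=S_{c,k},\qquad\|\cdot\|_*=6\ell^{-2}\|\cdot\|_{c,k+1},\qquad\rho=6/\ell,\qquad\Lambda=\Lambda_{k+1},
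\]
taking a maximal $1$-separated set as the net. Since $\|c_i-c\|_{c,k+1}\le\ell$, inequality \eqref{eq:slow} gives $\ell^{-2}\|\cdot\|_{c_i,k+1}\le\|\cdot\|_*/3$. The mixtures supplied by $(\mathrm A_{k+1})$ thus meet the hypotheses of Step 3.

Consider the eigenvalues of $\|\cdot\|^2_{c,k+1}$ relative to $\|\cdot\|^2_{c,k}$. The ratio of these forms is at most $\ell^{-2}$ everywhere, at most $\ell^{-1}$ on $\ker Du(c)$, and equal to one on $\ker\sP(c)$. By the min-max principle, the product of the eigenvalues is at most $\ell^{-2r-(s-r)}=\ell^{-2d_u}$. Comparing volumes gives $N\lesssim\ell^{-d_u}$. As $K$ is polynomial in $1/h$ and $\Lambda\ge1/\ell$, the bounds \eqref{eq:join} yield $(\mathrm A_k)$.

Finally, take a constant $C$ with $\|\cdot\|_{c,0}\le C\|\cdot\|$ for all $c\in\X$. Apply Step 3 once more, to the mixtures of $(\mathrm A_0)$, with $S=\X$, center $x_c$ and $\|\cdot\|_*=3C\ell^{-2}\|\cdot\|$. Now $\rho\asymp\ell^{-2}$, $N\lesssim\ell^{-2d_x}$ and $\Lambda_0\rho^2\asymp\ell\sigma^{-2}$. For small $h$ we obtain a gated mixture $f^*$ with $K^*$ terms such that
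\begin{equation}\label{eq:fstar}
K^*\le h^{-d^*}\ell^{-5d},\qquad|a_j(x)|\le\frac{1+\|x-x_c\|}{4\sigma^2},\qquad
\sup_{x\in\X}J_x(f^*)\le1+O(h^{2\beta}).
\end{equation}

\step{Step 5: prior mass.} Take $h=n^{-1/(2\beta+d^*)}$, so that $nh^{2\beta}=h^{-d^*}$ and $\sigma\ge1/n$. By \eqref{eq:fstar},
\[
P_0^n\big[\mathcal L_n(f^*)^{-1}\mathbf 1\{\max\nolimits_i\|Y_i\|\le R\}\big]\le\exp\{O(h^{-d^*})\}.
\]
By $(iii)$ and Markov's inequality, with probability tending to one, $\max_i\|Y_i\|\le R$ and $\mathcal L_n(f^*)\ge\exp\{-O(h^{-d^*})\}$.

The mixture $f^*$ has the form \eqref{eq:prior}, with a mixing law $F^*$ that has atoms $(x_c+\sigma^2\nabla a_j,\theta_j)$ and weights proportional to $\exp\{a_j(x_c)+\sigma^2\|\nabla a_j\|^2/2\}$. By \eqref{eq:fstar}, the covariate centers lie in $[1/4,3/4]^{d_x}$ and the weights are at least $\exp\{-O(\sigma^{-2})\}$. In a grid of side $n^{-5}$, let $U_1,U_2,\ldots$ be the cubes that contain an atom of $F^*$, and let $U_0$ be the rest of the space. Write the Dirichlet process as a normalized gamma process $\Xi$, denote the random bandwidth by $\tilde\sigma$, and consider the event
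\[
1\le\frac{\Xi(U_k)}{F^*(U_k)}\le1+\frac1n\quad(k\ge1),\qquad
\Xi(U_0)\le\frac{e^{-d_x/\sigma^2}}n,\qquad|\tilde\sigma-\sigma|\le n^{-5}.
\]
For $x\in\X$ and $\|y\|\le R$, moving an atom within its cube and replacing $\sigma$ by $\tilde\sigma$ changes each kernel by a factor $1+O(1/n)$. The set $U_0$ contributes a fraction $O(1/n)$ of the denominator in \eqref{eq:prior}. On this event, therefore, $f\ge(1-O(1/n))f^*$ at all such $(x,y)$, and so $\mathcal L_n(f)\gtrsim\mathcal L_n(f^*)$.

The $\Xi(U_k)$ are independent gamma variables, with shapes $\alpha_k$ summing to $c_0$. Uniformly over $\Gamma$, we have $\alpha_0\ge c_0/2$ and $e^{-C_h}\le\alpha_k\le1$ for $k\ge1$. The condition on $U_k$, $k\ge1$, has probability $\gtrsim\alpha_kF^*(U_k)^{\alpha_k}/n$. Those on $U_0$ and $\tilde\sigma$ have probability at least $\exp\{-O(\sigma^{-2})\}$. The event thus has prior mass at least $\exp\{-C_hK^*-O(\sigma^{-2})\}$. Since $d,d^*\ge2$, we have $\sigma^{-2}\le h^{-d^*}\ell^{-5d}$. Hence, with probability tending to one,
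\begin{equation}\label{eq:evid}
\inf_{\gamma\in\Gamma}\int\mathcal L_n\di\Pi_\gamma\ge e^{-H/\log n},\qquad
H=\big\lceil n^{(d^*+6d/L)/(2\beta+d^*)}\big\rceil .
\end{equation}
For $L>3d/\beta$, Lemma \ref{lem:post} gives contraction at the rate $(H/n)^{1/2}\log^2n$. It remains to take $L$ large.
\end{proof}

\subsection{The price of curvature}\label{sec:low}

We now show that the half dimensions in $d^*$ cannot be removed.

\begin{dfn}
The map $u$ is \emph{$s$-curved} at $x_0$ if $Du(x_0)$ has rank $r$ and, for some $\mathbf a\in\R^r$, the bordered Hessian
\[
\mathcal H_u(x_0)=\begin{pmatrix}D^2(\mathbf a'u)(x_0)&Du(x_0)'\\ Du(x_0)&0\end{pmatrix}
\]
has rank at least $r+s$.
\end{dfn}

By block elimination, this rank equals $2r$ plus the rank of the form $D^2(\mathbf a'u)(x_0)$ restricted to $\ker Du(x_0)$. One link serves for all indices. Let $i(l)\in\{1,\ldots,r\}$ be congruent to $l$ modulo $r$, and put
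\begin{equation}\label{eq:link}
g_\beta(y|v)=\phi_1(y)\Big\{1+\frac14\sum_{l\ge1}l^{-2}2^{-l\beta}\cos(2^lv_{i(l)})\sin(2^ly_1)\Big\}.
\end{equation}
The perturbation is odd in $y_1$, is bounded by $1/2$, and converges in $C^\beta$. So $g_\beta(\cdot|v)$ is a density and $(iii)$ holds.

\begin{thm}\label{th:low}
Let $u$ be smooth and $s$-curved at an interior point $x_0$ of $\X$, near which $q$ is bounded away from zero. Let $f_0(y|x)=g_\beta(y|u(x))$ and $\delta>0$.
\begin{enumerate}
\item[$(a)$] For all large $K$, every gated mixture $f$ with at most $K$ terms satisfies
\[\|f-f_0\|_1\ge K^{-\beta/d^*-\delta}.\]
\item[$(b)$] If, in addition, $u$ is $s$-ruled, $q$ is bounded and $(iv)$--$(v)$ hold, then
\[
P_0^n\,\Pi_{\hat\gamma_n}\big(n^{-\beta/(2\beta+d^*)-\delta}\le\|f-f_0\|_1\le n^{-\beta/(2\beta+d^*)+\delta}\,\big|\,Z^{(n)}\big)\to1,
\]
and the same is true for $d_H$.
\end{enumerate}
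\end{thm}

Part $(a)$ places no restriction on the scores, the locations or the bandwidth. The reason for it is that the region where a given score is the largest is convex. A large convex set must cross many curved level sets, whereas the mixture can change sign only $O(\log K)$ times, in a sense made precise below, along a segment well inside that region.

\begin{proof}
Fix an integer $L\ge3d$. Let $h=2^{-k}$ and $\ell=h^{1/L}$, with $k\to\infty$. We show that
\begin{equation}\label{eq:goal}
K\le h^{-d^*}\ell^{3d}\quad\Longrightarrow\quad\|f-f_0\|_1\gtrsim k^{-2}h^\beta\ell^{d_x}.
\end{equation}
Part $(a)$ follows by taking $L$ large and, given $K$, the smallest admissible $k$.

\step{Step 1: localization in the response.} For $i\le r$, let $\omega_i=2^l$, where $k\le l<k+r$ and $i(l)=i$. With $w=h/\ell$ and $\xi\in[0,1]^{d_y}$, define
\[
\mathcal T_{i,\xi}f(x)=\int f(y|x)\phi_w(y-\xi)\sin(\omega_iy_1)\di y .
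\]
Note that $\int|\mathcal T_{i,\xi}(f-f_0)(x)|\di\xi\le\int|f-f_0|(y|x)\di y$. We use the Gaussian identity
\begin{equation}\label{eq:gauss}
\Big|\int\phi_\sigma(y-\theta)\phi_w(y-\xi)e^{\mathrm i\omega y_1}\di y\Big|
=\phi_{\sqrt{\sigma^2+w^2}}(\xi-\theta)\exp\Big\{-\frac{\omega^2\sigma^2w^2}{2(\sigma^2+w^2)}\Big\}.
\end{equation}
Let $\mathcal C$ be the cube of side $\ell$ centered at $x_0$. Let $\bar u$ now be the Taylor polynomial of $u$ at $x_0$ of degree $2L$, so that $u-\bar u=O(h^2)$ on $\mathcal C$. When \eqref{eq:link} is multiplied by $\sin(\omega_iy_1)$, every non-zero frequency is at least $1/(2h)$. By \eqref{eq:gauss}, on $\mathcal C$,
\begin{equation}\label{eq:T0}
\mathcal T_{i,\xi}f_0=\varepsilon_{i,\xi}\cos(\omega_i\bar u_i)+O(h^{\beta+1}),\qquad\varepsilon_{i,\xi}\asymp k^{-2}h^\beta,
\end{equation}
where $\varepsilon_{i,\xi}$ does not depend on $x$.

Let $I_\xi=\{j:\|\theta_j-\xi\|\le h\ell^{-2}\}\cup\{1\}$. For $\omega=\omega_i$ and $\theta=\theta_j$, the quantity \eqref{eq:gauss} is at most $h^{-d_y}$. For $j\notin I_\xi$ it is $O(e^{-1/\ell})$, because of the first factor if $\sigma\le w$ and of the second if $\sigma>w$. Thus
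\begin{equation}\label{eq:T}
\mathcal T_{i,\xi}f=F_i+O(e^{-1/\ell}),\qquad
F_i=\frac{\sum_{j\in I_\xi}b_{ij}e^{a_j}}{\sum_{j\le K}e^{a_j}},\qquad|b_{ij}|\le h^{-d_y}.
\end{equation}
The average of $\#I_\xi$ over $\xi$ is at most $1+O(K(h\ell^{-2})^{d_y})$. Hence
\[
\#I_\xi\le h^{-d_u}\ell^{2d_x}
\]
on a set of values of $\xi$ of measure at least $1/2$. Fix such a $\xi$.

\step{Step 2: large convex cells.} Partition $\mathcal C$ into convex cells according to which $a_j$, $j\in I_\xi$, is the largest. The cells of volume at least $|\mathcal C|/(2\#I_\xi)$ cover half of $\mathcal C$. Let $S$ be one of them, with leading score $a_{j_0}$. As $d_u\le d_x$, we have $|S|\ge(h/\ell)^{d_u}/2$. By John's theorem, $S$ contains an ellipsoid of volume at least $d_x^{-d_x}|S|$. Hence it contains a set $c+T[-5,5]^{d_x}$ with $|\det T|\gtrsim|S|$, and $\|T\|\le1$.

For small $h$, the $r+s$ largest singular values of $\mathcal H_{\bar u}(c)$ are bounded away from zero. Put $\tilde T=\mathrm{diag}(T,I_r)$. Its singular values are at most one, so any $r+s$ of them have product at least $|\det T|$. Passing to exterior powers of order $r+s$ gives
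\[
\|\tilde T'\mathcal H_{\bar u}(c)\tilde T\|^{r+s}\gtrsim|\det T|^2\gtrsim(h/\ell)^{r+s}.
\]
The entries of $\tilde T'\mathcal H_{\bar u}(c)\tilde T$ are fixed linear combinations of the first and second derivatives of $t\mapsto\bar u(c+Tt)$ at zero. So, for some $i$, the polynomial
\[
\psi(t)=\omega_i\bar u_i(c+Tt)
\]
has a partial derivative, say $\partial_1\psi$, with a coefficient of modulus $\gtrsim1/\ell$. Polynomials of degree at most $2L$ whose largest coefficient has modulus one form a compact family, and each has a null zero set. Consequently, uniformly over the cells,
\begin{equation}\label{eq:sub}
|\{t\in[-1,1]^{d_x}:|\partial_1\psi(t)|\le\ell^{-1/2}\}|=o(1).
\end{equation}

\step{Step 3: counting sign changes.} Fix $t_2,\ldots,t_{d_x}\in[-1,1]$ and regard everything as a function of $t_1$. The function
\[
\Phi=\sum_{j\in I_\xi}b_{ij}e^{a_j-a_{j_0}}
\]
is entire. It is bounded by $Kh^{-d_y}$ on the strip $|\mathrm{Re}\,t_1|\le5$, because $a_j\le a_{j_0}$ on $S$. For real $t_1$, $F_i$ has the sign of $\Phi$ and $|F_i|\le|\Phi|$.

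If $|F_i|\le h^{\beta+1}$ on all of $[-1,1]$, put $\varsigma=1$. Otherwise, let $\varsigma\in\{-1,1\}$ be the sign of $F_i$, and choose a point of $[-1,1]$ where $|\Phi|>h^{\beta+1}$. Jensen's formula, for the discs of radii $2$ and $4$ around that point, bounds the number of zeros of $\Phi$ in $[-1,1]$ by $\log_2(Kh^{-d_y-\beta-1})=O(k)$. In both cases $\varsigma$ has $O(k)$ jumps and $\varsigma F_i\ge-h^{\beta+1}$. It follows that
\[
\begin{split}
|F_i-\varepsilon_{i,\xi}\cos\psi|+h^{\beta+1}
&\ge\tfrac12\varepsilon_{i,\xi}(|\cos\psi|-\varsigma\cos\psi)\\
&\ge\tfrac14\varepsilon_{i,\xi}(1+\cos2\psi-2\varsigma\cos\psi).
\end{split}
\]
The part of $[-1,1]$ where $|\partial_1\psi|>\ell^{-1/2}$ splits into $O(k)$ intervals on which $\varsigma$ is constant and $\partial_1\psi$ is monotone. On each, integration by parts bounds the integrals of $\cos\psi$ and $\cos2\psi$ by $O(\ell^{1/2})$. Together with \eqref{eq:sub}, this shows that $\cos2\psi$ and $\varsigma\cos\psi$ have integrals $o(1)$ over $[-1,1]^{d_x}$. By \eqref{eq:T0} and \eqref{eq:T},
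\[
\sum_{i\le r}\int_S|\mathcal T_{i,\xi}(f-f_0)|\di x\gtrsim k^{-2}h^\beta|S|.
\]
Sum over the large cells and integrate over $\xi$. Since $q\gtrsim1$ on $\mathcal C$, this gives \eqref{eq:goal}.

\step{Step 4: the posterior.} The Fourier coefficient of $\sin2y_1$ in $f_0/\phi_1$ is proportional to $\cos2u_1(x)$, which is not constant near $x_0$. So $(i)$ holds, and Theorem \ref{th:up} gives the upper bound in $(b)$. By \eqref{eq:evid} and Lemma \ref{lem:post}, the posterior concentrates within $L^1$-distance $1/n$ of the gated mixtures with at most $H\log^2n$ terms. By $(a)$, for any $\delta'>0$, it therefore concentrates on
\[
\|f-f_0\|_1\ge(H\log^2n)^{-\beta/d^*-\delta'}-1/n .
\]
Take $\delta'$ small and $L$ large in \eqref{eq:evid}. The assertion for $d_H$ follows from $\|\cdot\|_1\le2d_H$.
\end{proof}

\begin{cor}\label{cor}
Let $q$ be bounded away from zero and infinity, and let $(iv)$--$(v)$ hold. In each case below, the rate $n^{-\beta/(2\beta+d^*)+o(1)}$ is attained for every link satisfying $(i)$ and $(iii)$, and it is exact for $g_\beta$.
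\begin{enumerate}
\item If $u$ is a smooth real function whose gradient does not vanish, and whose level sets have exactly $\kappa$ non-zero principal curvatures, on a neighborhood of $\X$, then $d^*=d_y+1+\kappa/2$.
\item If $u$ is a smooth map into $\R^r$ that is $d_x$-curved at one interior point, then $d^*=d_y+(d_x+r)/2$.
\end{enumerate}
\end{cor}

\begin{proof}
In the first case, $D^2u$ has rank $\kappa$ on $\ker Du$. So $u$ is $(1+\kappa)$-curved and, by Lemma \ref{lem:null}, $(1+\kappa)$-ruled. In the second case, take $\sP=I$.
\end{proof}

The second case is the generic one: at a given point, it fails only if $(Du,D^2u)$ lies in a proper algebraic set. Here are some examples of the first case, with the covariates shifted to $[1,2]^{d_x}$ and $d_x\ge2$.
\[
\begin{array}{c|ccccc}
u(x)&x_1/(x_1+\cdots+x_{d_x})&x_1/x_2^2&x_1/\|x\|&\|x\|&x_1\cdots x_{d_x}\\ \hline
d^*-d_y&1&3/2&d_x/2&(d_x+1)/2&(d_x+1)/2
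\end{array}
\]

\begin{rmk}
The cost of curvature is due to the mixture and not to the estimation problem. Let $g$ satisfy $(iii)$ with a fixed $A$, and let $u$ range over a ball of $C^m$. Covering $\log g$ and $u$ separately in supremum norm, after truncating $y$ at a power of $|\log\epsilon|$, bounds the Hellinger $\epsilon$-entropy of the class \eqref{eq:index} by $\epsilon^{-(d_y+r)/\beta}+\epsilon^{-d_x/\{m\min(\beta,1)\}}$, up to logarithmic factors. For large $m$ the first term dominates, and the estimator of \citet{B83} attains $n^{-\beta/(2\beta+d_y+r)}$, up to such factors, without knowing $u$. The posterior in Theorem \ref{th:low}$(b)$ has this exponent if and only if $s=r$.
\end{rmk}

\section{Final Remarks}\label{sec:fin}

Mixtures with normalized Gaussian weights reduce dimension well beyond the selection of coordinates, but their rate is not invariant under smooth changes of the covariates. For a product of $d_x$ positive inputs, taking logarithms beforehand lowers $d^*-d_y$ from $(d_x+1)/2$ to $1$. No choice of hyper-parameters satisfying $(v)$ has this effect. Additive structure need not help either. For $u(x)=x$, the density \eqref{eq:link} is a sum of terms with one covariate each, and yet Theorem \ref{th:low} gives $d^*=d$.

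The results have three limitations. They identify the exponent of the rate and leave the factor $n^{o(1)}$ undetermined. The lower bound concerns the posterior distribution, in the sense of \citet{C08}, and not the posterior mean, which averages over many partitions and might do better. Lastly, for some degenerate indices there is no $s$ for which both definitions apply, and then we do not determine the exact exponent.

\appendix
\section*{APPENDIX}
\setcounter{section}{1}\setcounter{equation}{0}\setcounter{lem}{0}

The first lemma follows the testing approach of \citet{GGV00}. As in \citet{DRRS18}, the hyper-parameter set is covered by small pieces, but on each piece we dominate the prior instead of transforming the parameter.

\begin{lem}\label{lem:post}
Assume $(i)$, $(iv)$ and $(v)$. Let $H=\lceil n^a\rceil$, with $0<a<1$, and suppose that $\inf_{\gamma\in\Gamma}\int\mathcal L_n\di\Pi_\gamma\ge e^{-H/\log n}$ with probability tending to one. Then the empirical Bayes posterior mass of the set of $f$ with both of the following properties tends to one in probability:
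\begin{enumerate}
\item $d_H(f,f_0)\le\epsilon_n:=(H/n)^{1/2}\log^2n$;
\item $f$ is within $L^1$-distance $1/n$ of a gated mixture with at most $H\log^2n$ terms.
\end{enumerate}
\end{lem}

\begin{proof}
Below, $c$ denotes a positive constant that may change from line to line.

\step{Step 1: removing the dependence on $\gamma$.} Call an event \emph{admissible} if it depends only on $\sigma$, on $(p_j,\mu_j^x)_{j\ge1}$ and on $(\mu_j^y)_{j\le n^3}$. Cover $\Gamma$ by $n^{O(1)}$ sub-boxes of diameter at most $n^{-3}$. Let $\pi_\gamma$ be the prior density either of $\mu_j^y$ or of $\sigma$, and let $\dot\pi=\sup_{\gamma\in\Gamma}\|\nabla_\gamma\pi_\gamma\|$. Then $\dot\pi\lesssim e^{-c\|y\|}$ in the first case and $\dot\pi\lesssim\sigma^{-\alpha-1}e^{-c/\sigma}$ in the second. On a box with center $\gamma_0$,
\[
\pi_\gamma\le\pi_{\gamma_0}+n^{-3}\dot\pi=(1+O(n^{-3}))\bar\pi
\]
for a probability density $\bar\pi$. Let $\bar\Pi$ be the prior \eqref{eq:prior} with these two densities. Expand $\mathcal L_n$ as a sum over allocations of the observations to atoms. Each term is non-negative and involves at most $n$ of the $\mu_j^y$. For an admissible $\mathcal E$, at most $n^3+n+1$ densities thus need replacing in each term. Hence, throughout the box,
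\begin{equation}\label{eq:dom}
\int_{\mathcal E}\mathcal L_n\di\Pi_\gamma\lesssim\int_{\mathcal E}\mathcal L_n\di\bar\Pi .
\end{equation}
Call an event \emph{negligible} if its $\bar\Pi$-probability is $O(\exp\{-cH/\sqrt{\log n}\})$, uniformly over the boxes.

\step{Step 2: a first truncation.} The variable $-\log\sum_{j>T}p_j$ is a sum of $T$ independent exponentials of rate $c_0$, and each stick-breaking proportion is below $e^{-T}$ with probability $O(e^{-T})$. So there are $c_1,c_2>0$ such that, outside a negligible event,
\begin{equation}\label{eq:stick}
\sum_{j>T}p_j\le e^{-c_1T},\qquad\min_{j\le T}p_j\ge e^{-c_2T}\qquad\text{for all integers }T\ge H.
\end{equation}
Let $\mathcal E_0$ be the event that \eqref{eq:stick} holds, that $1/n\le\sigma\le e^n$, and that $\max_{j\le n^3}\|\mu_j^y\|\le n$. Its complement is negligible. Let $\tilde f$ be the mixture formed by the first $n^3$ atoms, with renormalized weights $\tilde p_j(x)$. On $\mathcal E_0$,
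\[
\|f-\tilde f\|_1\le2\exp(d_xn^2/2-c_1n^3)\le e^{-n}.
\]
For a partition of $\X$ into $N$ equal cubes, let $O_T$ be the union of those that contain none of $\mu_1^x,\ldots,\mu_T^x$. A union bound gives
\begin{equation}\label{eq:empty}
\bar\Pi(|O_T|>t)\le2^Ne^{-ctT}.
\end{equation}

\step{Step 3: the case $\sigma^2H\ge H^{-2/d_x}$.} Let $\mathcal G_n$ consist of the gated mixtures with at most $H\log^2n$ terms, bandwidth in $[1/n,e^n]$, $\|\theta_j\|\le n$ and $\|\nabla a_j\|\le d_xn^2$. We show that, outside a negligible event,
\begin{equation}\label{eq:near}
\tilde f\text{ is within $L^1$-distance $n^{-2}$ of }\mathcal G_n .
\end{equation}
Use $N\asymp H$ cubes of diameter at most $H^{-1/d_x}/2$. Fix an integer $B\ge2$ with $c_1B\ge c_2+2$, and consider the $O(\log n)$ values $T=B^kH\le n^3$, $k\ge0$. If $BT<j\le B^2T$, then \eqref{eq:stick} gives $p_j\le e^{-2T}p_i$ for all $i\le T$. If, moreover, $p_{j,\sigma}(x)>e^{-H}$ at some $x\in\X$, it follows that
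\[
\min_{i\le T}\|x-\mu_i^x\|^2>\|x-\mu_j^x\|^2+2\sigma^2T .
\]
So $\mu_j^x$ lies in the union $\Omega_T$ of all open balls with center in $\X$ and radius in $[H^{-1/d_x},\sqrt{d_x}]$ that miss $\mu_1^x,\ldots,\mu_T^x$.

For each such ball, the part in $\X$ of the concentric ball of half the radius lies in $O_T$. Thus $O_T$ fills a fixed fraction of each ball, and Vitali's covering lemma gives $|\Omega_T|\lesssim|O_T|$. By \eqref{eq:empty}, $|\Omega_T|\lesssim H/T$ except with probability $e^{-H}$. Given the first $T$ atoms, the number of $j\in(BT,B^2T]$ with $\mu_j^x\in\Omega_T$ is then binomial with mean $O(H)$. By Chernoff's bound it is $O(H)$, except with probability $e^{-H}$. Altogether, only $O(H\log n)$ indices $j\le n^3$ have $\sup_xp_{j,\sigma}(x)>e^{-H}$. Dropping the others changes $\tilde f$ by $O(n^3e^{-H})$, which proves \eqref{eq:near}.

\step{Step 4: the case $\sigma^2H<H^{-2/d_x}$.} By $(i)$, there are Borel sets $A_1,A_2$ such that, with $\zeta=\mathbf 1_{A_1}-Q(A_1)$, the functional
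\[
\Delta(f)=\int\zeta(x)\int_{A_2}f(y|x)\di y\,Q(\mathrm dx)
\]
has $\Delta_0:=\Delta(f_0)>0$. We show that, outside a negligible event,
\begin{equation}\label{eq:flat}
\Delta(\tilde f)\le\Delta_0/2 .
\end{equation}
Use $N\asymp H/\sqrt{\log n}$ cubes, of diameter $\rho$. Then $\rho^2/(\sigma^2H)\to\infty$ uniformly in the present range of $\sigma$. By \eqref{eq:empty}, we may assume $Q(O_H)\le\Delta_0/8$. Every $x\notin O_H$ is within $\rho$ of one of the first $H$ centers. By \eqref{eq:stick}, the atoms with $\|x-\mu_j^x\|>2\rho$ then have total weight at most $\exp\{c_2H-3\rho^2/(2\sigma^2)\}=o(1)$.

Put $m_j=\int\zeta\tilde p_j\di Q$, and let $\bar m_j$ be the same integral restricted to $\|x-\mu_j^x\|\le2\rho$. For large $n$,
\[
\sum_jm_j=0,\qquad\sum_j|m_j-\bar m_j|\le\frac{\Delta_0}4,\qquad\sum_j\bar m_j^2\le\max_j|\bar m_j|\lesssim\frac1N .
\]
Given $\sigma$ and all the $(p_j,\mu_j^x)$, the variables $W_j=\int_{A_2}\phi_\sigma(y-\mu_j^y)\di y$ are i.i.d.\ in $[0,1]$, and $\Delta(\tilde f)=\sum_jm_j(W_j-\mathbb EW_j)$. By Hoeffding's inequality, $\sum_j\bar m_j(W_j-\mathbb EW_j)$ exceeds $\Delta_0/4$ with probability at most $e^{-cN}$. This proves \eqref{eq:flat}.

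\step{Step 5: tests.} Let $\mathcal E_1$ be the part of $\mathcal E_0$ where \eqref{eq:near} holds and $d_H(\tilde f,f_0)\le\epsilon_n/2$. It is admissible, and it implies both conclusions of the lemma. Outside $\mathcal E_1$ and a negligible event, either $\Delta(f)\le2\Delta_0/3$, or $f$ is within $L^1$-distance $2n^{-2}$ of $\mathcal G_n$ and $d_H(f,f_0)\ge\epsilon_n/3$.

Against the first alternative, reject when $n^{-1}\sum_i\zeta(X_i)\mathbf 1_{A_2}(Y_i)\le5\Delta_0/6$. Both error probabilities are at most $e^{-cn}$.

For the second, normalize the largest intercept of a mixture in $\mathcal G_n$ to zero and discard the terms with intercept below $-n^3$. Round the intercepts, slopes, locations and $\log\sigma$ to a grid of mesh $n^{-3}$. This covers the alternative by $\exp\{O(H\log^3n)\}$ Hellinger balls of radius $n^{-1/2}$. For every $f_1$ there is a test of $f_0$ against the Hellinger ball of radius $d_H(f_0,f_1)/2$ around $f_1$, with both errors at most $\exp\{-cn\,d_H^2(f_0,f_1)\}$ \citep[Section 7]{GGV00}. Since $n\epsilon_n^2=H\log^4n$, the maximum $\varphi_n$ of all the tests has errors $O(e^{-H})$ against both alternatives.

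By Fubini's theorem, $P_0^n[(1-\varphi_n)\int_{\mathcal E_1^c}\mathcal L_n\di\bar\Pi]\lesssim\exp(-cH/\sqrt{\log n})$. Using \eqref{eq:dom}, assumption $(v)$ and the assumed bound on the denominator of the posterior, we conclude that
\[
P_0^n\,\Pi_{\hat\gamma_n}(\mathcal E_1^c|Z^{(n)})\le o(1)+n^{O(1)}\exp\Big(\frac H{\log n}-\frac{cH}{\sqrt{\log n}}\Big)\to0.\qedhere
\]
\end{proof}

The second lemma is the classical fact that the relative nullity spaces of \citet{CK52} integrate to flats. We include the short proof.

\begin{lem}\label{lem:null}
Let $u$ be smooth. Suppose that, on a neighborhood of $\X$, $Du$ has rank $r$ and the spaces
\[
U(x)=\{v\in\ker Du(x):\ D^2u(x)[v,w]=0\text{ for all }w\in\ker Du(x)\}
\]
have constant dimension $d_x-s$. Then $u$ is $s$-ruled.
\end{lem}

\begin{proof}
Let $\sP$ be the projection onto $U^\perp$. It is smooth because the ranks are constant. The first condition in \eqref{eq:ruled} is clear. For $v\in U$, $D^2u[v,w]$ depends only on the component of $w$ orthogonal to $\ker Du$, whose norm is $\lesssim\|Du\,w\|$ on a compact neighborhood of $\X$. This gives the third condition.

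Let $V_1,V_2$ be smooth sections of $U$, and $W$ one of $\ker Du$. Differentiating $Du\,W=0$ and $Du\,V_i=0$ shows that $\partial_{V_i}W$ and $\partial_WV_i$ lie in $\ker Du$. Differentiating $D^2u[V_1,V_2]=0$ along $W$ then gives $D^3u[V_1,V_2,W]=0$. Differentiating $D^2u[V_2,W]=0$ along $V_1$ now gives $D^2u[\partial_{V_1}V_2,W]=0$, so $\partial_{V_1}V_2\in U$. Since $\sP V_2=0$, the symmetric matrix $\partial_{V_1}\sP$ vanishes on $U$. From $\sP^2=\sP$ we also have $\sP(\partial_{V_1}\sP)\sP=0$. Hence $\partial_{V_1}\sP=0$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem[Baraud and Birg\'e(2014)]{BB14} Y. Baraud and L. Birg\'e (2014). Estimating composite functions by model selection. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 50, 285--314.
\bibitem[Bariletto et al.(2026)]{B26} N. Bariletto, H. Nguyen, N. Ho and A. Rinaldo (2026). On Bayesian softmax-gated mixture-of-experts models. arXiv:2604.20551.
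\bibitem[Birg\'e(1983)]{B83} L. Birg\'e (1983). Approximation dans les espaces m\'etriques et th\'eorie de l'estimation. \emph{Z. Wahrsch. Verw. Gebiete} 65, 181--237.
\bibitem[Cand\`es and Donoho(2004)]{CD04} E. Cand\`es and D. Donoho (2004). New tight frames of curvelets and optimal representations of objects with piecewise $C^2$ singularities. \emph{Comm. Pure Appl. Math.} 57, 219--266.
\bibitem[Castillo(2008)]{C08} I. Castillo (2008). Lower bounds for posterior rates with Gaussian process priors. \emph{Electron. J. Stat.} 2, 1281--1299.
\bibitem[Chern and Kuiper(1952)]{CK52} S.-S. Chern and N. Kuiper (1952). Some theorems on the isometric imbedding of compact Riemann manifolds in Euclidean space. \emph{Ann. of Math.} 56, 422--430.
\bibitem[Donnet et al.(2018)]{DRRS18} S. Donnet, V. Rivoirard, J. Rousseau and C. Scricciolo (2018). Posterior concentration rates for empirical Bayes procedures with applications to Dirichlet process mixtures. \emph{Bernoulli} 24, 231--256.
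\bibitem[Dudley(1974)]{D74} R. Dudley (1974). Metric entropy of some classes of sets with differentiable boundaries. \emph{J. Approx. Theory} 10, 227--236.
\bibitem[Finocchio and Schmidt-Hieber(2023)]{FS23} G. Finocchio and J. Schmidt-Hieber (2023). Posterior contraction for deep Gaussian process priors. \emph{J. Mach. Learn. Res.} 24. arXiv:2105.07410.
\bibitem[Ghosal et al.(2000)]{GGV00} S. Ghosal, J. K. Ghosh and A. van der Vaart (2000). Convergence rates of posterior distributions. \emph{Ann. Statist.} 28, 500--531.
\bibitem[Giordano et al.(2022)]{GRS22} M. Giordano, K. Ray and J. Schmidt-Hieber (2022). On the inability of Gaussian process regression to optimally learn compositional functions. arXiv:2205.07764.
\bibitem[He et al.(2026)]{H26} S. He, B. Yang, J. Hu, Z. Gao and Y. Yang (2026). Towards a statistical understanding of mixture-of-experts. arXiv:2609.03501.
\bibitem[Jordan and Jacobs(1994)]{JJ94} M. Jordan and R. Jacobs (1994). Hierarchical mixtures of experts and the EM algorithm. \emph{Neural Comput.} 6, 181--214.
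\bibitem[Juditsky et al.(2009)]{JLT09} A. Juditsky, O. Lepski and A. Tsybakov (2009). Nonparametric estimation of composite functions. \emph{Ann. Statist.} 37, 1360--1404.
\bibitem[Kim et al.(2026)]{K26} J. Kim, I. Ghosh, D. Pati and D. Bandyopadhyay (2026). Finite-rank logistic Gaussian processes with exact likelihood for conditional density estimation. arXiv:2610.09452.
\bibitem[Kruijer et al.(2010)]{KRV10} W. Kruijer, J. Rousseau and A. van der Vaart (2010). Adaptive Bayesian density estimation with location-scale mixtures. \emph{Electron. J. Stat.} 4, 1225--1257.
\bibitem[Norets and Pati(2017)]{NP17} A. Norets and D. Pati (2017). Adaptive Bayesian estimation of conditional densities. \emph{Econometric Theory} 33, 980--1012.
\bibitem[Scricciolo(2015)]{S15} C. Scricciolo (2015). Empirical Bayes conditional density estimation. arXiv:1501.01847.
\bibitem[Tokdar(2011)]{T11} S. Tokdar (2011). Dimension adaptability of Gaussian process models with variable selection and projection. arXiv:1112.0716.
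\bibitem[Wu and Maggioni(2026)]{WM26} Y. Wu and M. Maggioni (2026). The manifold-index model: provably and efficiently avoiding the statistical and computational curse of dimensionality. arXiv:2611.20275.
\end{thebibliography}

\end{document}
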